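# The Dispersion Constant of Randomly Scrambled Halton Restarts in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local search restarted from the points of a Halton sequence in $[0,1]^D$ reaches all basins of radius $\epsilon$ within $(\Gamma/\epsilon)^D$ restarts. For the first $D$ primes, the known bound on $\Gamma$ has order $D\log D$, with or without scrambling. This paper asks what random scrambling does to $\Gamma$. We consider the maximum norm, distinct prime bases at most $D^2$, one random digit permutation per coordinate, and large $D$. With high probability, $\Gamma=O(\log D/\log\log D)$. Outside an explicit set of radii of logarithmic density $o(1)$, the constant drops to $1+o(1)$, and the value 1 is sharp. Without scrambling, $\Gamma\ge\frac14\log D$ for the primes of ranks $D+1,\dots,2D$, so scrambling provably helps for these bases. For the first $D$ primes, a lower bound of the same order holds if the numbers $1/\log p$ are linearly independent over $\mathbb Q$.

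## 1 Introduction

This work concerns restart strategies for locating all optima of a multimodal function. Schoenauer, F. Teytaud and O. Teytaud [12] bound the number of restarts through the dispersion of the starting points. They show that $C/\epsilon^D$ Halton restarts suffice for basins of radius $\epsilon$, whereas random restarts need an extra factor $\log(1/\epsilon)$. Their algorithm scrambles each coordinate by one random permutation of the digits. Their analysis makes no use of the scrambling and leaves $C$ unspecified. How large is $C$, and does scrambling make it smaller?

Write the best constant as $C=\Gamma^D$. Niederreiter's theorem [6, Theorem 6.12] bounds the dispersion constant by the largest base, and this is still the estimate quoted in recent work [4]. The underlying argument gives $C\le p_1\cdots p_D$, and the same product appears in the bound of Rote and Tichy for empty boxes [11]. With this constant, the Halton guarantee is worse than the coupon collector guarantee for random restarts unless $\log(1/\epsilon)$ is super-exponential in $D$.

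Much better constants are known for purpose-built constructions, such as grid-based sequences [6, Chapter 6] and, for boxes, the point sets of Bukh and Chao [3]. These are not initial segments of a Halton sequence. Random permutations have been recommended on experimental grounds [7]. Owen and Pan [9] bound the integration variance of scrambled Halton points, which controls one basin at a time. Suzuki [13] studies covering and separation radii of scrambled digital nets in fixed dimension. We know of no earlier result showing that scrambling improves the dispersion constant of Halton sequences as $D$ grows.

For large $D$ and bases at most $D^2$, this paper proves that random scrambling gives $\Gamma=O(\log D/\log\log D)$ with high probability (Theorem 2). At all but a small proportion of radii, the number of restarts is $((1+o(1))/\epsilon)^D$ with high probability (Theorem 1). Theorem 3 shows that the unscrambled sequence can be worse by an unbounded factor in $\Gamma$. This last result is unconditional for some bases, and rests on a number-theoretic hypothesis for the first $D$ primes.

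Section 2 fixes the notations. Section 3 analyses the scrambled sequence. Section 4 compares it with unscrambled and random restarts.

## 2 Mathematical Background

**Notations:** Let $\ell=\log D$ and $[D]=\{1,\dots,D\}$. The bases $p_1,\dots,p_D$ are distinct primes with product $P$. For a family $(a_i)$ of numbers or functions and $v\subset[D]$, we write $a_v=\prod_{i\in v}a_i$. Functions on $\mathbb Z_q=\mathbb Z/q\mathbb Z$ are viewed as periodic functions on $\mathbb Z$. A *progression* is a finite arithmetic progression whose step is coprime to the primes under consideration. $\mathrm H$ is Shannon entropy, and $\mathrm{KL}(\lambda)$ is the relative entropy of $\lambda$ with respect to the uniform law.

**Scrambled Halton points.** Let $\pi_i$ be a permutation of $\{0,\dots,p_i-1\}$ fixing 0. For $n=\sum_{j\ge1}d_jp_i^{j-1}\ge1$, the $i$-th coordinate of $x_n$ is $\sum_j\pi_i(d_j)p_i^{-j}$. Under *random scrambling*, the $\pi_i$ are independent and uniform among such permutations.

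**Dispersion.** For $0<\epsilon<1$, let $N(\epsilon)$ be the least $n$ such that every point of $[0,1]^D$ is within distance $\epsilon$ of $\{x_1,\dots,x_n\}$ in the maximum norm. Put
$$\gamma(\epsilon)=\epsilon N(\epsilon)^{1/D},\qquad \Gamma=\sup_\epsilon\gamma(\epsilon).$$
Comparing volumes gives $\gamma\ge1/2$ for every sequence.

**An Erdős–Turán inequality.** For a finitely supported probability measure $\mu$ on $\mathbb R/\mathbb Z$, an arc $I$ and an integer $M\ge1$, [5, Chapter 1, Theorem 1] gives
$$\big|\mu(I)-|I|\big|\le\frac1M+2\Big(\frac1M+|I|\Big)\sum_{h=1}^M|\hat\mu(h)|.\tag{1}$$

## 3 Theoretical Analysis of Scrambled Restarts

Throughout this section the scrambling is random, $p_i\le D^2$ for all $i$, and $D$ exceeds a sufficiently large absolute constant. All implied constants are absolute.

**Definitions:**

(i) A **cell** of level $k$ in coordinate $i$ is an interval $[ap_i^{-k},(a+1)p_i^{-k})\subset[0,1)$ with $a$ an integer. A **block** of type $m=(m_i)$ is a box whose $i$-th side consists of $m_i$ consecutive cells of some level $k_i\ge1$, all in one cell of level $k_i-1$.

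(ii) Given a type $m$, put $\delta_i=m_i/p_i$ and $\delta=\delta_{[D]}$. Let $V=\{i:m_i<\ell^6\}$ and $U=[D]\setminus V$. Let $A_i\subset\mathbb Z_{p_i}$ be independent uniform subsets of sizes $m_i$. For $i\in U$, put $X_i=\mathbf 1_{A_i}/\delta_i$.

(iii) A set of integers **misses** a family $(A_i)$ if it contains no $t$ with $t\bmod p_i\in A_i$ for all $i$.

(iv) A number $K\ge1$ is **sufficient** for $m$ if each interval of at least $K/\delta$ integers misses $(A_i)_{i\in[D]}$ with probability at most $e^{-12D\ell}$.

Although there are infinitely many blocks, only finitely many events need to be controlled.

**Lemma 1 (Reduction to residues).** *Suppose $K(m)$ is sufficient for each type $m$. Then, with probability at least $1-D^{-2D}$, every block $B$ contains a point $x_n$ with $n\le2K(m)/\mathrm{vol}(B)$, where $m$ is the type of $B$.*

**Proof:** Put $Q=\prod p_i^{k_i-1}$ and $q_i=Q/p_i^{k_i-1}$, so that $\mathrm{vol}(B)=\delta/Q$. By the Chinese remainder theorem, $x_n$ lies in the product of the parent cells exactly when $n=a+Qt$ with $t\ge0$, for some fixed $a\in[1,Q]$. The $k_i$-th digit of $n$ in base $p_i$ is then $b_i+q_it\bmod p_i$ for some fixed $b_i$. Hence $x_n\in B$ exactly when
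$$t\bmod p_i\in q_i^{-1}\big(\pi_i^{-1}(I_i)-b_i\big)\quad\text{for all }i,$$
where $I_i$ is an interval of $m_i$ digits. It suffices to find such a $t$ with $0\le t<\lceil K(m)/\delta\rceil$.

There are at most $P^4$ choices of $(I_i,\,b_i\bmod p_i,\,q_i\bmod p_i)_i$. Fix one. If the $\pi_i$ were uniform among all permutations, the displayed sets would have the law of $(A_i)$. Conditioning on $\pi_i(0)=0$ for all $i$ multiplies probabilities by at most $P$. The total failure probability is therefore at most $P^5e^{-12D\ell}\le D^{-2D}$. □

For a radius $\epsilon$, define $k_i$ and $m_i$ by
$$p_i^{-k_i}\le\epsilon<p_i^{1-k_i},\qquad m_i=\lfloor\epsilon p_i^{k_i}\rfloor .$$
Each point of $[0,1]^D$ lies in the closure of a block with these parameters. Such a block has sides at most $\epsilon$ and volume at least $\epsilon^D/\prod(1+1/m_i)$. On the event of Lemma 1, we thus have
$$\gamma(\epsilon)^D\le2K(m)\prod_i(1+1/m_i)\quad\text{for all }\epsilon.\tag{2}$$

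A direct use of Chebyshev's inequality gives failure probability $1/K$, which is far too large. The next lemma amplifies a second moment bound by combining Brun's pure sieve with concentration of measure.

Let $\rho=\lceil D/\ell^2\rceil$. Let $J$ be a progression, with step coprime to $p_U$, of $T\ge e^{22D/\ell}$ terms, and let $\omega\ge0$ be a function on $J$. For $v\subset U$ with $|v|\le10\rho$ and $y\in\mathbb Z_{p_v}$, let $J_{v,y}$ consist of the terms congruent to $y$ modulo $p_v$. Let $Z_{v,y}$ be the average of $\omega X_{U\setminus v}$ over $J_{v,y}$, and put
$$\Delta=e^{10\rho}\sum_{v,y}(Z_{v,y}-1)^2 .$$
We have $p_v\le D^{20\rho}$, and there are at most $(D^3+1)^{10\rho}$ pairs $(v,y)$. Hence
$$|J_{v,y}|\ge e^{-21D/\ell}T,\qquad \mathbb E\Delta\le e^{32D/\ell}\max_{v,y}\mathbb E(Z_{v,y}-1)^2.\tag{3}$$

**Lemma 2 (Amplification).** *For fixed $\omega$, if $\mathbb E\Delta\le1/2$, then $\{t\in J:\omega(t)>0\}$ misses $(A_i)_{i\in U}$ with probability at most $\beta=e^{-D\ell^2/8}$.*

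**Proof:** Call a family $A'=(A_i')_{i\in U}$ with $|A_i'|=m_i$ *balanced* if its value of $\Delta$ is at most 1. Put
$$f(A)=\min_{A'\text{ balanced}}\ \sum_{i\in U}|A_i'\setminus A_i|/m_i .$$
Reveal the elements of the $A_i$ one at a time. Two choices for the next element of $A_i$ can be coupled by a transposition, so that the final sets differ by at most one exchange. The corresponding martingale difference of $f$ is at most $1/m_i$. The squares of these bounds sum to $\sum_U1/m_i\le D/\ell^6$.

By Azuma's inequality, each one-sided deviation of $f$ from its mean by $\rho/2$ has probability at most $\beta$. Since $\mathbb P(f=0)\ge1/2$, we get $\mathbb Ef\le\rho/2$, and then $\mathbb P(f>\rho)\le\beta$.

It remains to show that $A$ is not missed when $f(A)\le\rho$. Choose a minimizing $A'$ and put $\theta_i=|A_i'\setminus A_i|/m_i$. In the rest of the proof, $X_i$ refers to $A_i'$. Both $Z_{v,y}$ and $p_v|J_{v,y}|/T$ are within $e^{-5\rho}$ of 1, so
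$$\Big|\frac{p_v}T\sum_{t\in J_{v,y}}\omega(t)X_{U\setminus v}(t)-1\Big|\le e^{-4\rho}\qquad(|v|\le10\rho).\tag{4}$$

Take $v=\{i:\theta_i>1/2\}$, which has size at most $2\rho$. Choose $y$ with $y\bmod p_i\in A_i$ for all $i\in v$. Give each $t\in J_{v,y}$ the mass $p_v\omega(t)X_{U\setminus v}(t)/T$. For $i\in U\setminus v$, let $F_i$ be the event $t\bmod p_i\in A_i'\setminus A_i$.

Let $u\subset U\setminus v$ have size at most $8\rho$. Apply (4) to $v\cup u$ and sum over the residues in $\prod_{i\in u}(A_i'\setminus A_i)$. This shows that the mass of $\bigcap_{i\in u}F_i$ is within $e^{-4\rho}\theta_u$ of $\theta_u$. By Bonferroni's inequality, the mass outside all the $F_i$ is at least
$$\sum_{|u|<8\rho}(-1)^{|u|}\theta_u-e^{-4\rho}e^{\rho}\ \ge\prod_{i\in U\setminus v}(1-\theta_i)-\frac{\rho^{8\rho}}{(8\rho)!}-e^{-3\rho}\ \ge e^{-2\rho}-e^{-8\rho}-e^{-3\rho}>0 .$$
The first inequality in this display is Bonferroni's for independent events of probabilities $\theta_i$. Any $t$ of positive mass outside the $F_i$ has $\omega(t)>0$ and $t\bmod p_i\in A_i$ for all $i\in U$. □

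The second moment will also be needed when some coordinates are sampled from biased laws. Put
$$\Lambda=\ell^{1/20},\qquad\zeta=\exp(-D/\ell^{1/5}).$$
A *density* is a function $g_i:\mathbb Z_{p_i}\to[0,\Lambda]$ of mean 1.

**Lemma 3 (Products of densities).** *Let $g_i$, $i\in W$, be densities, with $|W|\ge D/(2\log\ell)$. On any progression of $T\ge\ell^{-7D}p_W$ terms, the average of $g_W$ is within $\zeta$ of 1.*

**Proof:** After an affine change of variable, the progression is an interval. Let $\mu$ give mass $g_W(t)/p_W$ to $t/p_W\in\mathbb R/\mathbb Z$. Then $\hat\mu(h)=\prod_W\hat g_i(c_ih)$, where $c_i$ is a unit modulo $p_i$ and the normalization is $\hat g_i(0)=1$.

Suppose $p_i\ge4\Lambda$ and $p_i\nmid h$. If $a$ has law $g_i/p_i$, then $c_iha/p_i$ lies in any given arc of length $1/(4\Lambda)$ with probability at most $1/2$. Centering this arc at the phase of the Fourier coefficient gives
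$$|\hat g_i(c_ih)|\le\tfrac12+\tfrac12\cos\frac{\pi}{4\Lambda}\le1-\frac1{16\Lambda^2}.$$

Put $M=\lceil\ell^{8D}\rceil$ and $s=\lceil9D\log\ell/\ell\rceil$. Any $s$ distinct primes have product at least $s!>M$. Choose disjoint $W_1,W_2\subset W$ of size $s$. By Parseval's identity,
$$\sum_{h=1}^M\prod_{i\in W_j}|\hat g_i(c_ih)|^2\le\Lambda^s\qquad(j=1,2).$$
Among the other primes, at most $s$ divide a given $h\le M$, and at most $s$ are below $4\Lambda$. The Cauchy–Schwarz inequality yields
$$\Sigma:=\sum_{h=1}^M|\hat\mu(h)|\le\Lambda^s\exp\Big(-\frac{|W|-4s}{16\Lambda^2}\Big)\le\exp\Big(-\frac D{40\,\ell^{1/10}\log\ell}\Big).$$
Complete periods of $g_W$ cause no error. Applying (1) to the remaining part of the interval bounds the error in the average by $\ell^{-D}(1+2\Sigma)+2\Sigma\le\zeta$. □

**Lemma 4 (Second moment).** *Let $U'\subset U$ and $W\subset V$. For $i\in W$, let $X_i$ be $p_i$ times the empirical law of $r_i$ samples from $g_i/p_i$, where $g_i$ is a density and $\Lambda^3\le r_i\le m_i$. All samples and sets are independent. Let $Z$ be the average of $X_{W\cup U'}$ over a progression $J$ of $T$ terms.*

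1. *If $W=\emptyset$, then $\mathbb E(Z-1)^2\le1/(T\delta_{U'})$.*
2. *If $|W|\ge D/\log\ell$ and $T\ge6^D\Lambda^{|W|}p_W/(r_W\delta_{U'})$, then $\mathbb E(Z-1)^2\le3\zeta$.*

The first part is in the spirit of the variance computations of [9].

**Proof:** For $i\in W$, put $\alpha_i=1/r_i$. For $i\in U'$, put $g_i=1$ and $\alpha_i=\frac{p_i-m_i}{m_i(p_i-1)}\le1/m_i$. In both cases $\mathbb EX_i=g_i$ and
$$\mathbb E[X_i(a)X_i(b)]=g_i(a)\big[(1-\alpha_i)g_i(b)+\alpha_ip_i\mathbf 1_{a=b}\big].$$
Let $v$ be a random subset of $W\cup U'$ containing each $i$ independently with probability $\alpha_i$. Expanding the product gives
$$\mathbb EZ^2=\frac1T\sum_{t\in J}g_W(t)\,\mathbb E_vR_v(t),\qquad R_v(t)=\frac{p_v}T\sum_{\substack{t'\in J\\ t'\equiv t\ (\mathrm{mod}\ p_v)}}g_{W\setminus v}(t').$$
If $W=\emptyset$, then $\mathbb EZ=1$, $R_v\le1+p_v/T$ and $\mathbb E_vp_v=1/\delta_{U'}$. This proves the first part.

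For the second part, call $v$ *typical* if $|v\cap W|\le|W|/2$ and $m_{v\cap U'}\le\ell^D$. Since $\alpha_i\le\Lambda^{-3}$ on $W$ and $\mathbb E_vm_{v\cap U'}\le2^D$,
$$\mathbb P(v\text{ is not typical})\le(2\Lambda^{-3/2})^{|W|}+(2/\ell)^D.$$
For typical $v$, the sum defining $R_v(t)$ has at least $T/(2p_v)\ge\ell^{-7D}p_{W\setminus v}$ terms, because $r_W\le\ell^{6D}$. Lemma 3 then gives $R_v\le(1+\zeta)(1+p_v/T)$. For every $v$, we have $R_v\le\Lambda^{|W|}(1+p_v/T)$. Finally, $\mathbb E_vp_v\le2^Dp_W/(r_W\delta_{U'})$. Together these give
$$\mathbb E_vR_v\le1+\zeta+(2/\sqrt\Lambda)^{|W|}+(2\Lambda/\ell)^D+3^{-D}\le1+2\zeta .$$
Thus $\mathbb EZ^2\le(1+2\zeta)\mathbb EZ$, while $\mathbb EZ\ge1-\zeta$ by Lemma 3. It follows that $\mathbb E(Z-1)^2\le1-(1-2\zeta)(1-\zeta)\le3\zeta$. □

**Proposition 1 (Few narrow coordinates).** *The number $K=2e^{54D/\ell}m_V$ is sufficient for $m$.*

**Proof:** Condition on $(A_i)_{i\in V}$ and select one residue in each of these sets. In an interval of at least $K/\delta$ integers, those with the selected residues form a progression of at least $e^{54D/\ell}/\delta_U$ terms. Take $\omega=1$ on it. By (3) and Lemma 4, $\mathbb E\Delta\le e^{(32+21-54)D/\ell}\le1/2$. Lemma 2 applies, and $\beta\le e^{-12D\ell}$. □

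Call a radius **regular** if its type satisfies $|V|\le D/\sqrt\ell$. This condition does not depend on the permutations. Put $\eta=8\log\ell/\sqrt\ell$, which tends to 0.

**Theorem 1 (The constant is 1 at regular radii).**

1. *With probability at least $1-D^{-2D}$, we have $\gamma(\epsilon)\le1+\eta$ for all regular $\epsilon$ simultaneously.*
2. *For each regular $\epsilon$, we have $\gamma(\epsilon)\ge1-\eta$ with probability at least $1-e^{-D/\sqrt\ell}$.*
3. *Every radius $\epsilon\ge\ell^7/D$ is regular. The set of $u>0$ for which $e^{-u}$ is not regular has upper density $O(\eta)$.*

**Proof:** For regular $\epsilon$,
$$m_V\le\ell^{6D/\sqrt\ell},\qquad\prod_i(1+1/m_i)\le2^{D/\sqrt\ell}e^{D/\ell^6}.$$
The first part follows from (2) and Proposition 1.

For the second part, use $Q$ and $q_i$ from Lemma 1. If $x_n\in[0,\epsilon]^D$, then $n=Qt$ with $t\ge1$, and $\pi_i(q_it\bmod p_i)\le m_i$ for all $i$. The $i$-th condition has probability $z_i+(1-z_i)\mathbf 1_{p_i\mid t}$, where $z_i=m_i/(p_i-1)$. At most $n_0/(Qp_v)$ positive multiples of $p_v$ are at most $n_0/Q$. The expected number of visits to this corner up to time $n_0$ is therefore at most
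$$\frac{n_0}Q\prod_i\Big(z_i+\frac{1-z_i}{p_i}\Big)=\frac{n_0}Q\prod_i\frac{m_i+1}{p_i}\le n_0\epsilon^D\prod_i(1+1/m_i).$$
For $n_0=((1-\eta)/\epsilon)^D$, this is at most $e^{-D/\sqrt\ell}$.

If $\epsilon\ge\ell^7/D$, then $i\in V$ forces $p_i\le2D/\ell$, so $|V|\le2D/\ell$. In general, the condition $i\in V$ is periodic in $u=\log(1/\epsilon)$ and has density at most $\log(\ell^6+1)/\log p_i$. All but $\sqrt D$ of the primes exceed $\sqrt D$, so the long-run mean of $|V|$ is $O(D\log\ell/\ell)$. Markov's inequality gives the third part. □

At the remaining radii, many of the $A_i$ are too small for Lemma 2. The next lemma shows that a failure which is not extremely rare can be reproduced by independent, moderately biased samples. Its proof is the entropy increment argument used for de Finetti theorems and correlation rounding [1, 2, 10].

**Lemma 5 (Reduction to biased samples).** *Let $\mathcal B$ be a class of families $(S_i)_{i\in V}$ of nonempty sets $S_i\subset\mathbb Z_{p_i}$, closed under passing to nonempty subsets. Suppose that the sets formed by $m_i$ independent uniform samples belong to $\mathcal B$ with probability at least $e^{-\tau}$, where $\tau>0$. Let $L\ge1$ be an integer, $n_i=\lfloor m_i/(4L)\rfloor$ and $V_1=\{i\in V:n_i\ge1\}$.*

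*Then there are residues $a_i$, $i\in V$, and laws $\lambda_i$, $i\in V_1$, with $\sum_{V_1}m_i\mathrm{KL}(\lambda_i)\le6\tau$ and the following property. If $S_i$ consists of $a_i$ and $n_i$ independent samples from $\lambda_i$, independently over $i$, then $(S_i)\in\mathcal B$ with probability at least $e^{-2\tau/L^2}$.*

**Proof:** Condition the uniform samples $\xi_{i,j}$, $j\le m_i$, on membership in $\mathcal B$. Their joint entropy is at least $\sum_V m_i\log p_i-\tau$, and their law is invariant under permutations within each row $i$.

For $0\le s\le L$, let $\mathcal F_s$ list the entries with $j\le1+sn_i$. In each row $i\in V_1$, at least half of the entries are unlisted, including the last. Put
$$h_{i,s}=\log p_i-\mathrm H(\xi_{i,m_i}\mid\mathcal F_s)\ge0.$$
Subadditivity of entropy gives $\sum_{V_1}m_ih_{i,s}\le2\tau$. In particular $\sum_{V_1}n_ih_{i,L}\le\tau/(2L)$, so some $s<L$ satisfies
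$$\sum_{V_1}n_i(h_{i,s+1}-h_{i,s})\le\frac{\tau}{2L^2}.$$

Let $Y$ list the entries of $\mathcal F_{s+1}$ that are not in $\mathcal F_s$. Let $\lambda_i$ be the law of $\xi_{i,m_i}$ given $\mathcal F_s$. In each term of the chain rule for $\mathrm H(Y\mid\mathcal F_s)$, symmetry allows the current entry to be replaced by the last entry of its row. Conditioning further on all of $\mathcal F_{s+1}$ then gives
$$\mathrm H(Y\mid\mathcal F_s)\ge\sum_{V_1}n_i(\log p_i-h_{i,s+1}).$$
Hence the relative entropy of the conditional law of $Y$, with respect to the product $\bigotimes\lambda_i^{\otimes n_i}$ of its marginals, has mean at most $\tau/(2L^2)$. Also, $\sum m_i\mathrm{KL}(\lambda_i)$ has mean at most $2\tau$.

By Markov's inequality, some value of $\mathcal F_s$ makes these two quantities at most $2\tau/L^2$ and $6\tau$. Fix it and put $a_i=\xi_{i,1}$. The event that the $a_i$ and $Y$ form a family in $\mathcal B$ has conditional probability 1. Its probability under the product law is therefore at least $e^{-2\tau/L^2}$. □

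**Proposition 2 (Arbitrary types).** *For an absolute constant $C_0$, the number $K=(C_0\ell/\log\ell)^D$ is sufficient for every type.*

**Proof:** Suppose that an interval $J$ of at least $K/\delta$ integers misses $(A_i)$ with probability above $e^{-12D\ell}$. Let $\mathcal B$ consist of the families $(S_i)_{i\in V}$ of nonempty sets for which $J$ misses $((S_i)_V,(A_i)_U)$ with probability above $\beta$. This class is closed under passing to nonempty subsets, and
$$\mathbb P\big((A_i)_V\in\mathcal B\big)\ge e^{-12D\ell}-\beta\ge e^{-\tau},\qquad\tau=13D\ell .$$
The set formed by $m_i$ independent uniform samples can be enlarged to a uniform set of size $m_i$. So Lemma 5 applies. With $L=\lceil\ell^{7/10}\rceil$, it provides $a_i$, $\lambda_i$ and random sets $S_i$ such that
$$\mathbb P\big((S_i)\in\mathcal B\big)\ge\exp(-26D/\ell^{2/5}).\tag{5}$$
We will contradict (5).

*Truncation.* Define $\kappa$ by $2e^{2\kappa+2}=\Lambda$, so that $\kappa\sim\frac1{40}\log\ell$. Let $G=\{i\in V_1:\mathrm{KL}(\lambda_i)\le\kappa\}$. Then
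$$\sum_{i\in V\setminus G}m_i\le4LD+6\tau/\kappa=O(D\ell/\log\ell).\tag{6}$$
For $i\in G$, the $\lambda_i$-mean of $\log^+(p_i\lambda_i)$ is at most $\kappa+1$. The set $\{p_i\lambda_i\le\Lambda/2\}$ thus has $\lambda_i$-mass at least $1/2$. Conditioning on this set gives a density $g_i$ with $\lambda_i\ge g_i/(2p_i)$.

Each sample from $\lambda_i$ can therefore be generated with a fair coin. It is drawn from $g_i/p_i$ on heads, and from the law $2\lambda_i-g_i/p_i$ on tails. Let $r_i$ be the number of heads among the $n_i$ tosses.

*Cost of the unused samples.* Let $W_0=\{i\in G:r_i\ge\Lambda^3\}$. Put $w_i=\Lambda m_i/r_i$ on $W_0$ and $w_i=m_i$ on $V\setminus W_0$. For $i\in G$,
$$w_i\le\frac{2\Lambda^3m_i}{r_i+1},\qquad\mathbb E\frac1{r_i+1}\le\frac2{n_i+1}\le\frac{8L}{m_i}.$$
Hence $\mathbb Ew_i\le16L\Lambda^3\le\ell^{9/10}$ on $G$. With (6), this gives $\sum_V\mathbb Ew_i=O(D\ell/\log\ell)$.

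The $w_i$ are independent. By the arithmetic–geometric mean inequality, $\mathbb Ew_V\le(1+\frac1D\sum_V\mathbb Ew_i)^D$. With probability at least $1-e^{-D}$, the coins therefore satisfy $w_V\le(C_1\ell/\log\ell)^D$ for an absolute constant $C_1$. Fix such coins.

Take $W=W_0$ if $|W_0|\ge D/\log\ell$, and $W=\emptyset$ otherwise. In the second case $m_{W_0}\le e^{6D}$. In both cases, with $C_0=7e^6C_1$,
$$\Lambda^{|W|}m_V/r_W\le e^{6D}w_V\le7^{-D}K .$$

*Second moment.* Let $J'$ consist of the $t\in J$ with $t\equiv a_i\pmod{p_i}$ for all $i\in V\setminus W$. By the last display,
$$|J'|\ge\tfrac12\,7^D\Lambda^{|W|}p_W/(r_W\delta_U).$$
On $J'$ take $\omega=X_W$, where $X_i$ is formed from the $r_i$ samples drawn on heads, as in Lemma 4. If $\omega(t)>0$, then $t\bmod p_i\in S_i$ for all $i\in V$.

By (3), each $J'_{v,y}$ has at least $6^D\Lambda^{|W|}p_W/(r_W\delta_U)$ terms. Lemma 4, with $U'=U\setminus v$, gives $\mathbb E(Z_{v,y}-1)^2\le3\zeta$ in both cases. The mean of $\Delta$ over the samples and $(A_i)_U$ is thus at most $3\zeta e^{32D/\ell}$.

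By Lemma 2, $(S_i)\in\mathcal B$ is possible only if the conditional mean of $\Delta$ given the samples exceeds $1/2$. Averaging over the coins,
$$\mathbb P\big((S_i)\in\mathcal B\big)\le e^{-D}+6\zeta e^{32D/\ell}=\exp\big(-(1+o(1))D/\ell^{1/5}\big).$$
This contradicts (5). □

**Theorem 2 (All radii).** *With probability at least $1-D^{-2D}$,*
$$\Gamma\le4C_0\,\frac{\log D}{\log\log D}.$$

**Proof:** Combine (2), Proposition 2 and $\prod(1+1/m_i)\le2^D$. □

**Corollary 1 (Number of restarts).** *Suppose that a local search returns the optimum $x^*$ whenever it starts within maximum-norm distance $\epsilon$ of $x^*$ with step-size below $\sigma_0$, as in the strong locality property of [12]. Restart it from $x_1,x_2,\dots$ with such step-sizes. With probability at least $1-2D^{-2D}$, simultaneously for all such problems and radii, all optima are found within*
$$\Big(\frac{4C_0\log D}{\epsilon\log\log D}\Big)^D$$
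*restarts, and within $((1+\eta)/\epsilon)^D$ restarts if $\epsilon$ is regular.*

**Proof:** $N(\epsilon)$ restarts suffice, so Theorems 1 and 2 apply. □

**Remark 1.** The construction before (2), applied to each side separately, shows that every closed axis-parallel box in $[0,1]^D$ of positive volume contains a block of at least $4^{-D}$ times its volume. On the event used for Theorem 2, every box avoiding $x_1,\dots,x_n$ thus has volume at most $2(4C_0\ell/\log\ell)^D/n$.

## 4 Comparative Results

### 4.1 Unscrambled restarts can be slower

The lower bounds come from a corner of the cube. Corner avoidance by Halton points was studied by Owen [8]. Combining Dirichlet's theorem with exponents divisible by a totient is an idea used in [4] to find close pairs of Halton points. Here it produces a large empty cube.

**Theorem 3 (Lower bounds without random scrambling).** *Let $D\ge2$ and let the bases be any distinct primes.*

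1. *The unscrambled sequence satisfies $\limsup_{\epsilon\to0}\gamma(\epsilon)\ge\big(4\sum_i1/p_i\big)^{-1}$.*
2. *If the numbers $1/\log p_i$ are linearly independent over $\mathbb Q$, it also satisfies $\limsup_{\epsilon\to0}\gamma(\epsilon)\ge P^{1/D}/(4D)$.*
3. *Unconditionally, some choice of linear permutations gives $\Gamma\ge P^{1/D}/(4D)$.*

**Proof:** Let each $k_i$ be a positive multiple of $E=\prod_j(p_j-1)$, and define $Q$ and $q_i$ as in Lemma 1. Fermat's theorem gives
$$q_iP/p_i=\prod_{j\ne i}p_j^{k_j}\equiv1\pmod{p_i}.$$
Hence $\sum_iq_i/p_i\equiv1/P\pmod1$.

Put $\epsilon=\big(2\sum_ip_i^{k_i-1}\big)^{-1}$, and suppose that the unscrambled point $x_n$ lies in $[1-\epsilon,1]^D$. The first $k_i-1$ digits of $n$ in base $p_i$ all equal $p_i-1$, so $n=Qt-1$ with $t\ge1$. The next digit is $p_i-1-f_i$, where $f_i\equiv-q_it\pmod{p_i}$ and $0\le f_i<\epsilon p_i^{k_i}$.

Thus $\sum_if_i/p_i$ lies in $[0,1/2)$ and is congruent to $-t/P$ modulo 1. This forces $t>P/2$, so $N(\epsilon)\ge QP/4$ and
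$$\gamma(\epsilon)\ge\frac{\big(\prod_ip_i^{k_i}\big)^{1/D}}{4\sum_ip_i^{k_i-1}}.\tag{7}$$

By Dirichlet's theorem, there are arbitrarily large $u$ for which all the numbers $u/(E\log p_i)$ are arbitrarily close to integers. We can therefore arrange $p_i^{k_i}e^{-u}\to1$ for all $i$, and (7) gives the first part.

Under the independence hypothesis, Kronecker's theorem does the same for the numbers $(u+\log p_i)/(E\log p_i)$. Then $p_i^{k_i-1}e^{-u}\to1$ for all $i$, and (7) gives the second part.

For the third part, let $\pi_i(d)=-(P/p_i)^{-1}d\bmod p_i$. Then $\sum_i\pi_i(n\bmod p_i)/p_i\equiv-n/P\pmod1$. If $x_n\in[0,1/(2D)]^D$, this sum lies in $[0,1/2]$. Hence $N(1/(2D))\ge P/2$. □

The primes of ranks $D+1,\dots,2D$ all exceed $D\log D$. For the first $D$ primes, $P^{1/D}\sim(D\log D)/e$. Table 1 lists the consequences for large $D$.

| Bases | $\Gamma$ without scrambling | $\Gamma$ with random scrambling |
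|---|---|---|
| First $D$ primes | $\Omega(\log D)$, conditionally | $O(\log D/\log\log D)$ |
| Ranks $D+1,\dots,2D$ | at least $(\log D)/4$ | $O(\log D/\log\log D)$ |
| $D$ primes in $[D^2/2,D^2]$ | at least $D/8$ | $O(\log D/\log\log D)$ |

**Table 1.** The last column holds with probability at least $1-D^{-2D}$. The independence hypothesis in the first row would follow from Schanuel's conjecture.

### 4.2 Comparison with random restarts

Among $n$ independent uniform points, one falls in $[0,\epsilon]^D$ with probability at most $n\epsilon^D$. Random restarts therefore have $\gamma(\epsilon)\ge1-\eta$ with high probability. By Theorem 1, at any given regular radius, scrambled Halton restarts are with high probability slower by at most a factor $e^{o(D)}$. The classical estimate allows a factor $P$. Scrambled Halton restarts also avoid the factor $\log(1/\epsilon)$ that random restarts pay as $\epsilon\to0$ [12].

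## 5 Conclusion

For large $D$ and bases at most $D^2$, one random permutation per coordinate replaces the product of the bases, in the complexity bound for Halton restarts, by $O(\log D/\log\log D)^D$ with high probability. At regular radii it replaces it by $e^{o(D)}$, and $\gamma$ is then within a factor $2+o(1)$ of its value for the best possible point set. For the bases in the last two rows of Table 1, scrambling unconditionally improves the constant $C$ of [12] by a factor that is super-exponential in $D$.

The analysis has three limitations. It is asymptotic, and gives no numerical guarantee in a dimension such as $D=25$. The lower bound for the unscrambled sequence in the first $D$ prime bases is conditional. Finally, Theorem 2 is not known to be sharp at the irregular radii, so it remains open whether $\Gamma$ stays bounded under random scrambling.
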